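# A SHORT CONVERGENCE PROOF, UNDER A CORRECTED HYPOTHESIS, FOR MONOTONE INCLUSION AND TWO VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Pakdeerat and Sitthithakerngkiet stated a strong convergence theorem for an anchored inertial forward-backward algorithm with a projection step in Hilbert space. As printed, the theorem is false: its proof tacitly requires the weight $\gamma_n$ of the forward-backward step to stay away from zero. We prove it under their stated hypotheses and the weaker additional requirement $\gamma_n/\alpha_n\to\infty$, where $\alpha_n$ is the weight of the anchor. The proof shows that every late step either contracts the distance to the solution or ends within $\varepsilon$ of it. It needs no preliminary bound on the iterates, no asymptotic regularity and no auxiliary lemma on real sequences. For all weights with $\gamma_n/\alpha_n$ bounded, an example on the real line violates the conclusion.

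**MSC:** 47H05, 47H09, 47J25

**Keywords:** Inclusion problems, variational inequality problems, inertial forward-backward method, Halpern iteration

## 1. Introduction

Let $H$ be a real Hilbert space, $A:H\to H$ an inverse strongly monotone operator and $B:H\to2^H$ a maximal monotone operator. The inclusion problem asks for a point $x$ with

$$0\in Ax+Bx. \tag{1.1}$$

Splitting methods, such as those of Lions and Mercier [1], treat the two operators separately. The forward-backward method iterates the mapping $J_r^B(I-rA)$, where $J_r^B=(I+rB)^{-1}$. Alvarez and Attouch [2] added inertia to the proximal point algorithm in 2001, and Moudafi and Oliny [3] included a forward step in 2003. These methods converge weakly under suitable conditions.

Strong convergence can be obtained by averaging with a fixed anchor $u$, as in Halpern [4]. In 2012, Wang and Cui [5] studied the scheme

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nJ^B_{r_n}x_n \tag{1.2}$$

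with $\liminf\gamma_n>0$. In 2018, Cholamjiak, Cholamjiak and Suantai [6] studied an inertial forward-backward version of it.

For a nonempty closed convex set $C\subseteq H$ and a mapping $D:H\to H$, the variational inequality problem [7] has the solution set

$$VI(C,D)=\{x\in C:\langle Dx,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$

Kangtunyakarn [8] combined two such problems by taking $D=\lambda E+(1-\lambda)F$ with $0<\lambda<1$. For inverse strongly monotone $E$ and $F$, he showed that $VI(C,D)=VI(C,E)\cap VI(C,F)$ whenever this intersection is nonempty. In 2020, Pakdeerat and Sitthithakerngkiet [9] proposed algorithm (3.1) below. Their main result, [9, Theorem 3.1], asserts its strong convergence to the common solution of (1.1) and $VI(C,D)$ that is nearest to $u$.

That statement needs a correction. It allows $\gamma_n=0$ for all $n$, in which case the algorithm never uses $A$ or $B$. The proof in [9] cancels a factor $\gamma_{n_k}$ in passing from its (3.17) to (3.18) and from its (3.19) to (3.20), and so tacitly assumes $\liminf\gamma_n>0$. S. Wang [10] pointed out a similar defect in an earlier theorem on a modified Halpern iteration.

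The proof in [9] runs through more than sixty numbered formulas. It uses the convergence of an implicit path, Opial's property and three lemmas on real sequences. Shorter arguments are known for related schemes. The shortest we know first bound the iterates, then derive a recursive inequality, and then apply a lemma on real sequences, such as those of Xu [11], Maingé [12], Saejung and Yotkaew [13], or He and Yang [14]. The closest examples are the proofs of Khatibzadeh and Mohebbi [15, Theorem 2.3] for strongly quasi-nonexpansive sequences and of Tan, Zhou and Li [16, Theorem 2.1] for an inertial scheme. A recent finite-dimensional treatment by Barros, Behling, Guigues and Santos also rests on such a lemma [17, Lemma 3.1].

In this paper, we prove the theorem of [9] under its stated hypotheses and the condition $\gamma_n/\alpha_n\to\infty$, which is weaker than the tacit one. We dispense with both the boundedness step and the sequence lemma. The point is that a step which fails to contract the distance to the solution $p$ places the anchored iterate in the ball with center $u$ and radius $\|u-p\|$. This ball supplies the only bound we need, and it meets the solution set only at $p$. Inertia enters only in the last few lines. One inequality, proved in Section 2, gives all the required properties of both the forward-backward step and the projection step.

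Several ingredients are borrowed. Singling out the steps that make too little progress is the idea behind [12, 13], and related case distinctions occur in Yamada and Ogura [18]. Keeping the negative squared distance to the anchor in the basic estimate is done in [15]. The use of the ball is familiar from hybrid projection methods [19]. Our contribution is their combination into the one-step estimate (3.4), from which convergence follows directly.

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. A mapping $A:H\to H$ is *$\alpha$-inverse strongly monotone*, with $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\quad\text{for all }x,y\in H.$$

We use the following textbook facts [20]. Every bounded sequence in $H$ has a weakly convergent subsequence. The metric projection onto a nonempty closed convex set $K$ satisfies

$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\quad\text{for all }x\in H,\ y\in K. \tag{2.1}$$

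If $v=\sum_it_iv_i$ is a finite convex combination and $p\in H$, then expanding the squares gives

$$\|v-p\|^2+\sum_it_i\|v_i-v\|^2=\sum_it_i\|v_i-p\|^2. \tag{2.2}$$

For maximal monotone $B$ and $r>0$, the resolvent $J_r^B$ is single-valued and defined on all of $H$. The normal cone operator $N_C$ is maximal monotone, its resolvents all equal $P_C$, and $(D+N_C)^{-1}0=VI(C,D)$.

The conclusions of the next lemma are known; for the constant in (a), see [21]. We derive all three from a single inequality.

**Lemma 2.1.** *Let $A:H\to H$ be $\alpha$-inverse strongly monotone and let $B:H\to 2^H$ be maximal monotone. Put $Z=(A+B)^{-1}0$ and $T_r=J_r^B(I-rA)$ for $r>0$.*

*(a) For $x\in H$ and $q\in Z$,*
$$\|T_rx-q\|^2\le\|x-q\|^2-\Big(1-\frac r{2\alpha}\Big)\|x-T_rx\|^2 .$$

*(b) If $v_n\rightharpoonup w$, $\inf r_n>0$ and $v_n-T_{r_n}v_n\to0$, then $w\in Z$.*

*(c) $Z$ is closed and convex.*

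*Proof.* By definition, $x'=T_rx$ if and only if $(x-x')/r-Ax\in Bx'$. In particular, $Z$ is the fixed point set of each $T_r$. For $x,y\in H$ and $r,s>0$, put $a=Ax-Ay$ and $d=(x-T_rx)-(y-T_sy)$, so that $T_rx-T_sy=x-y-d$. The assumptions on $B$ and $A$ give

$$\Big\langle T_rx-T_sy,\ \frac{x-T_rx}{r}-\frac{y-T_sy}{s}\Big\rangle\ge\langle x-y-d,a\rangle\ge\alpha\|a\|^2-\|d\|\|a\|\ge-\frac{\|d\|^2}{4\alpha}. \tag{2.3}$$

(a) Take $y=q$. Then $d=x-T_rx$ and $2\langle T_rx-q,d\rangle\ge-\frac r{2\alpha}\|d\|^2$. Insert this in $\|x-q\|^2=\|T_rx-q\|^2+2\langle T_rx-q,d\rangle+\|d\|^2$.

(b) Take $x=v_n$, $r=r_n$, $y=w$, $s=\alpha$, and put $h=w-T_\alpha w$. On the left of (2.3), the first factor tends weakly to $h$ and the second tends strongly to $-h/\alpha$. Also $d\to-h$. Hence $-\|h\|^2/\alpha\ge-\|h\|^2/(4\alpha)$, so $h=0$.

(c) We have $Z=\bigcap_{x\in H}\{q:\|T_\alpha x-q\|\le\|x-q\|\}$. One inclusion follows from (a), and the other from the choice $x=q$. Each set in the intersection is a closed half-space or $H$. ∎

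## 3. Main Results

Conditions (i)–(iii) below are those of [9], and (iv) is the correction. Positivity of $\alpha_n$ is already implicit in (ii).

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A,E,F:H\to H$ be $\alpha$-, $\beta$- and $\gamma$-inverse strongly monotone, respectively, and let $B:H\to2^H$ be maximal monotone. Fix $\lambda\in(0,1)$, put $D=\lambda E+(1-\lambda)F$, and suppose that*

$$\Omega=(A+B)^{-1}0\cap VI(C,D)\ne\emptyset.$$

*Given $u,x_0,x_1\in H$, define for $n\ge1$*

$$\begin{cases}z_n=x_n+\phi_n(x_n-x_{n-1}),\\ u_n=\alpha_nu+\beta_nz_n+\gamma_nJ^B_{r_n}(I-r_nA)z_n,\\ x_{n+1}=P_C(I-\rho D)u_n.\end{cases} \tag{3.1}$$

*Here $0<\rho<\min\{2\beta,2\gamma\}$, $r_n,\alpha_n>0$, $\phi_n,\beta_n,\gamma_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$. Suppose that*

*(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

*(ii) $\dfrac{\phi_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$;*

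*(iii) $0<\liminf r_n\le\limsup r_n<2\alpha$;*

*(iv) $\gamma_n/\alpha_n\to\infty$, which holds in particular if $\liminf\gamma_n>0$.*

*Then $x_n\to P_\Omega u$.*

*Proof.* With $\mu=\min\{\beta,\gamma\}$, convexity of $\|\cdot\|^2$ gives

$$\langle Dx-Dy,x-y\rangle\ge\mu\big(\lambda\|Ex-Ey\|^2+(1-\lambda)\|Fx-Fy\|^2\big)\ge\mu\|Dx-Dy\|^2.$$

Thus Lemma 2.1 applies to both pairs $(A,B)$ and $(D,N_C)$, and $\Omega$ is closed and convex. Put $p=P_\Omega u$ and $y_n=J^B_{r_n}(I-r_nA)z_n$.

**Step (I): The basic inequality.** By (iii), $\rho<2\mu$ and Lemma 2.1(a), there is $c>0$ such that, for all large $n$,

$$\begin{aligned}\|y_n-p\|^2&\le\|z_n-p\|^2-c\|z_n-y_n\|^2,\\ \|x_{n+1}-p\|^2&\le\|u_n-p\|^2-c\|u_n-x_{n+1}\|^2.\end{aligned} \tag{3.2}$$

By (2.2),

$$\|u_n-p\|^2+\alpha_n\|u-u_n\|^2\le\alpha_n\|u-p\|^2+\beta_n\|z_n-p\|^2+\gamma_n\|y_n-p\|^2.$$

Combining this with (3.2) and dividing by $\alpha_n$, we obtain

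$$\begin{aligned}\|u-u_n\|^2+\frac{c\gamma_n}{\alpha_n}\|z_n-y_n\|^2&+\frac c{\alpha_n}\|u_n-x_{n+1}\|^2\\ &\le\|u-p\|^2+\frac{(1-\alpha_n)\|z_n-p\|^2-\|x_{n+1}-p\|^2}{\alpha_n}.\end{aligned} \tag{3.3}$$

**Step (II): The one-step estimate.** Fix $\varepsilon>0$. We claim that, for all large $n$,

$$\|x_{n+1}-p\|\le\max\Big\{\varepsilon,\ \Big(1-\frac{\alpha_n}2\Big)\|z_n-p\|\Big\}. \tag{3.4}$$

Suppose that (3.4) fails for infinitely many $n$, and consider only these indices in the rest of this step. Since $(1-\alpha_n/2)^2\ge1-\alpha_n$, the last fraction in (3.3) is negative. By (i) and (iv), it follows that

$$\|u-u_n\|\le\|u-p\|,\qquad z_n-y_n\to0,\qquad u_n-x_{n+1}\to0. \tag{3.5}$$

Along a further subsequence, $u_n\rightharpoonup w$ for some $w\in H$. Then $z_n\rightharpoonup w$ as well, because

$$(1-\alpha_n)(u_n-z_n)=\alpha_n(u-u_n)+\gamma_n(y_n-z_n)\to0.$$

Lemma 2.1(b), applied to $\{z_n\}$ with $(A,B)$ and to $\{u_n\}$ with $(D,N_C)$, gives $w\in\Omega$. Squaring and expanding the inequality in (3.5) gives $\|u_n-p\|^2\le2\langle u-p,u_n-p\rangle$. Hence, by (3.2) and (2.1),

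$$\varepsilon^2<\|x_{n+1}-p\|^2\le\|u_n-p\|^2\le2\langle u-p,u_n-p\rangle\longrightarrow2\langle u-p,w-p\rangle\le0,$$

a contradiction.

**Step (III): Convergence.** By (ii), $\|z_n-x_n\|\le\varepsilon\alpha_n/2$ for all large $n$, and then

$$\Big(1-\frac{\alpha_n}2\Big)\|z_n-p\|-\varepsilon\le\Big(1-\frac{\alpha_n}2\Big)\big(\|x_n-p\|-\varepsilon\big).$$

So (3.4) shows that $e_n=\max\{\|x_n-p\|-\varepsilon,\,0\}$ satisfies $e_{n+1}\le(1-\alpha_n/2)e_n$ for all large $n$. Since $\sum_n\alpha_n=\infty$, we get $e_n\to0$, that is, $\limsup\|x_n-p\|\le\varepsilon$. As $\varepsilon>0$ was arbitrary, $x_n\to p$. ∎

**Remark 3.2.** The further restrictions in [9] that $\sup\phi_n<1$, that $r_n\le2\alpha$ for every $n$, and that the domain of $B$ lies in $C$ are not needed. Nor do we assume that $VI(C,E)\cap VI(C,F)$ is nonempty. When it is nonempty, the result of [8] recalled in Section 1 shows that the limit solves both variational inequalities.

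## 4. Numerical example

The following example can be computed exactly. It shows that condition (iv) cannot be omitted.

**Example 4.1.** Let $H=C=\mathbb R$, $A=E=F=0$ and $Bx=x$, so that $\Omega=\{0\}$. Take $\alpha=\beta=\gamma=1$, $\lambda=1/2$, $r_n=\rho=1$, $\phi_n=0$, $u=1$ and $x_0=x_1=2/3$. For any weights satisfying (i), all the printed hypotheses of [9, Theorem 3.1] hold, and (3.1) becomes

$$x_{n+1}=\alpha_n+\Big(1-\alpha_n-\frac{\gamma_n}2\Big)x_n. \tag{4.1}$$

The choice $\alpha_n=\gamma_n=1/(n+1)$ gives $x_n=2/3$ for every $n$, whereas $P_\Omega u=0$. Thus the printed statement is false.

More generally, suppose that $\gamma_n\le K\alpha_n$ for all $n$, and put $\theta=\min\{2/3,\,2/(2+K)\}$. The coefficient of $x_n$ in (4.1) is nonnegative, so $x_n\ge\theta$ implies

$$x_{n+1}\ge\theta+\alpha_n\Big(1-\theta\Big(1+\frac K2\Big)\Big)\ge\theta.$$

Hence $x_n\ge\theta>0$ for all $n$, and the conclusion fails again.

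Consequently, among weights satisfying (i) for which $\gamma_n/\alpha_n$ has a limit in $[0,\infty]$, condition (iv) is necessary and sufficient for the conclusion to hold for all admissible data. We make no claim about ratios that are unbounded without tending to infinity.

The weights $\alpha_n=1/n$ and $\gamma_n=(2n-2)/(5n)$ used in [9, Example 4.1] satisfy (i) and (iv). So do $\alpha_n=1/(n+3)$ and $\gamma_n=1/\sqrt{n+3}$, although here $\gamma_n\to0$.
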